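# The Barrier Complexity of Variable Sparsity Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable Sparsity Kernel Learning (VSKL) regularizes $n_{\rm tot}$ kernels, arranged in $n$ groups, by an $l_1$ norm inside the groups and an $l_{2q}$ norm across them, where $1\le q\le\infty$. We determine how cheaply this regularizer can be presented to an interior point method. The cost is the parameter $\nu$ of a self-concordant barrier describing its unit ball, with arbitrary auxiliary variables allowed. For feature spaces of any finite dimensions, the least parameter is
$$1+(n_{\rm tot}-n)+n(1-1/q)^3$$
up to absolute constants. We also show that the optimal barrier parameter of the $l_p$ ball in $\mathbb R^n$, and of its cone, has order $1+n|1/2-1/p|^3$ for all $1\le p\le\infty$. The earlier near-linear lower bound assumed a symmetric barrier and lost logarithmic factors. Our upper bound uses a new barrier whose parameter stays bounded when $|p-2|=O(n^{-1/3})$. For fixed rational $p\ne2$, it follows that the $l_p$ ball has semidefinite extension complexity $\Theta(n)$. When the VSKL ball may be approximated within a factor $\kappa$, we prove that summing kernels in advance is optimal, up to absolute constant factors in $\nu$ and $\kappa$. All the lower bounds follow from one central limit inequality whose error depends on $\nu$ and not on the dimension. They concern barrier parameters, not the number of iterations on a particular data set.

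**Keywords:** multiple kernel learning, mixed norm, self-concordant barrier, extension complexity, invariance principle

## 1. Introduction

This paper examines the limits of interior point formulations for learning with grouped kernels. Aflalo et al. (2011) introduced the VSKL formulations and solved them by mirror descent, with an iteration bound that is logarithmic in the size of the groups. They also considered the interior point alternative. For $q=\infty$ they wrote their inner problem with $n$ conic quadratic constraints (their Equation 13), and they doubted that a similar formulation exists for general $q$. We ask how far this alternative can be improved, for any exponent and any grouping, when arbitrary convex constraints and auxiliary variables are permitted.

The natural measure is the barrier parameter $\nu$, because path following comes with a guarantee of order $\sqrt\nu\log(\nu/\varepsilon)$ Newton steps (Nesterov and Nemirovski, 1994). A lower bound on $\nu$ also bounds the number of cones in a conic quadratic formulation and the matrix size in a semidefinite one.

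The main difficulty is already present when each group holds one scalar feature. The regularizer is then an $l_p$ norm on $\mathbb R^n$. For $p=2$ a constant parameter suffices, whereas the usual barriers for other exponents have parameter proportional to $n$ (Xue and Ye, 2000; Chares, 2009). Hildebrand (2013) obtained lower bounds from projective geometry. A recent preprint proves the bound $3/(1+\min\{1/p,1-1/p\})$ for logarithmically homogeneous barriers on the $p$-norm cone (arXiv:2612.13010, Theorem 2).

The closest earlier result is due to Bubeck et al. (2018), who showed that a *symmetric* barrier on the $l_p$ ball, for fixed $p>2$, has parameter $\tilde\Omega(n)$. Symmetry is a real restriction, since an average of self-concordant functions need not be self-concordant with the same constant. To our knowledge, no near-linear bound was known for arbitrary barriers, and the transition near $p=2$ had not been determined.

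Work on short conic quadratic representations of powers and norms mainly counts three-dimensional cones (Wang, 2022; Blanco and Martínez-Antón, 2023). There the dimension alone forces order $n$ cones. That argument fails when large cones are allowed, as they are in kernel learning. For semidefinite lifts of $l_p$ balls, Li and Shu (2026) obtain a lower bound of order $\sqrt n$ and remark that it is unlikely to be tight.

We determine the least barrier parameter of the VSKL ball for every grouping and exponent, up to absolute constants. We do the same for approximations of the ball, up to a constant change in the approximation factor. The lower bounds rest on one observation. A barrier with a small parameter yields a good approximation of the squared distance function with a small third derivative. Such a function cannot distinguish two sums of many small independent vectors that have the same covariance. A mixed norm does distinguish them, when one sum is sparse and the other is flat.

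Several ingredients are borrowed. The replacement argument is due to Lindeberg (1922), and its use with smoothed maxima is familiar from Chatterjee (2005) and Chernozhukov et al. (2013). Combining two smoothing levels is Richardson extrapolation (see Bach, 2021). Our new barrier makes $|z|^p$ quadratic near the origin at a variable scale, as does the homotopy of Bubeck et al. (2018). It then maximizes over that scale, in the spirit of the convex-concave calculus of Nemirovski (1999).

Section 2 gives the definitions and the two main theorems. Section 3 proves the lower bounds, and Section 4 gives the matching constructions. Section 5 derives consequences for $p$-norm cones and conic formulations, and Section 6 concludes. Some elementary derivative estimates are placed in the appendix.

## 2. Barrier Descriptions of the VSKL Regularizer

This section fixes the notation and the model. We write $|\cdot|$ for a Euclidean norm and $D^iF[h]$ for the $i$th derivative of $F$ along $h$. The exponent conjugate to $p$ is $p^*$, and $B_p^n$ is the unit $l_p$ ball in $\mathbb R^n$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript indicates otherwise.

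Group $j$ contains $n_j\ge1$ kernels $K_{jk}$, and $n_{\rm tot}=\sum_jn_j$. The weight $w_{jk}$ lies in a Euclidean feature space of arbitrary finite positive dimension. With $s=2q\in[2,\infty]$, the VSKL regularizer is $\frac12\|w\|^2$, where
$$\|w\|=\Big\|\Big(\sum_{k=1}^{n_j}|w_{jk}|\Big)_{j=1}^n\Big\|_s .$$
Its unit ball is $\mathcal B=\{w:\|w\|\le1\}$.

Let $\mathcal G$ be a nonempty open convex subset of a Euclidean space, and let $\nu\ge1$. A *$\nu$-barrier* on $\mathcal G$ is a convex $C^3$ function $F$ that tends to infinity at the boundary and satisfies
$$|D^3F[h]|\le2\,(D^2F[h])^{3/2},\qquad (DF[h])^2\le\nu\,D^2F[h].\tag{1}$$

A *description* of a closed convex set $\mathcal K$ consists of such a barrier and an affine map $P$ with $\mathcal K=\operatorname{cl}P(\mathcal G)$. The dimension of $\mathcal G$ is unrestricted. Let $\nu(\mathcal K)$ be the infimum of the parameters of all descriptions of $\mathcal K$. For $\kappa\ge1$, put
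$$\nu_\kappa(\mathcal B)=\inf\{\nu(\mathcal K):\ \mathcal B\subseteq\mathcal K\subseteq\kappa\mathcal B\}.$$

We use the following standard facts (Nesterov and Nemirovski, 1994, Chapters 2 and 5).

- **(F1)** Composition with an affine map preserves the parameter, and parameters add when barriers are added, provided the resulting domain is nonempty.
- **(F2)** A $\nu$-barrier satisfies $DF(u)[u'-u]\le\nu$ for all $u,u'\in\mathcal G$. If $\mathcal G$ is bounded, the Hessian of $F$ is positive definite.
- **(F3)** There are barriers with parameter $1$ for a Euclidean ball, $2$ for a Lorentz cone of any dimension, $k$ for the cone of $k\times k$ positive semidefinite matrices, and $O(d)$ for any convex body in $\mathbb R^d$.

The next two lemmas are also standard. We include their short proofs.

**Lemma 2.1** *Let $\Lambda(x,v)$ be $C^3$ on an open set. Suppose that, for each $x$ in an open set, $\Lambda(x,\cdot)$ has a unique critical point $v(x)$, at which $\Lambda_{vv}$ is nonsingular. Then $V(x)=\Lambda(x,v(x))$ is $C^3$. With $\dot v=Dv[h]$,*
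$$D^iV[h]=D^i\Lambda[(h,\dot v)]\quad(i=1,2,3),\qquad D^2V[h]=\Lambda_{xx}[h]-\Lambda_{vv}[\dot v].$$

**Proof** By the implicit function theorem, $v$ is $C^2$. Hence $\nabla V=\Lambda_x(x,v(x))$ is $C^2$. Differentiating $\Lambda_v=0$ shows that $(h,\dot v)$ is orthogonal, for the Hessian form of $\Lambda$, to every vector $(0,v')$. This gives the last formula. Together with $\Lambda_v=0$, it also removes all terms containing the derivative of $\dot v$ when $V$ is differentiated successively along $h$. ■

**Lemma 2.2** *(a) The quantity $\nu(\mathcal K)$ does not increase when $\mathcal K$ is replaced by the closure of an affine image, or by its section with an affine subspace that meets its relative interior.*

*(b) If a full-dimensional set $\mathcal K$ has a description with bounded domain and parameter $\nu$, then its interior carries a $\nu$-barrier.*

**Proof** (a) For an image, compose the two maps. For a section by $L$, note that $P(\mathcal G)$ is the relative interior of $\mathcal K$, and restrict $F$ to $P^{-1}(L)$.

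(b) Choose coordinates $(x,v)$ in which $P(x,v)=x$, and set $V(x)=\min_vF(x,v)$. By (F2) and Lemma 2.1, $V$ satisfies (1). Its sublevel sets are projections of the compact sublevel sets of $F$, so $V$ tends to infinity at the boundary. ■

### 2.1 Main Results

The first theorem treats exact descriptions.

**Theorem 2.3** *For every grouping and every $1\le q\le\infty$,*
$$\nu(\mathcal B)=\Theta\big(1+(n_{\rm tot}-n)+n(1-1/q)^3\big).$$
*The upper bound is attained by a barrier on the interior of $\mathcal B$ itself.*

For approximate descriptions, fix $T\ge1$. Call group $j$ *large* if $n_j\ge T$ and *small* otherwise. Define
$$\psi_j=\begin{cases}n_j/T&\text{for a large group},\\ (n_j/T)^{q^*}&\text{for a small group},\end{cases}\qquad\Psi(T)=\sum_{j=1}^n\psi_j .$$
When $q=1$, small groups have $\psi_j=0$.

**Theorem 2.4** *There is an absolute constant $C$ such that, for every grouping, every $1\le q\le\infty$ and every $\kappa\ge1$,*
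$$\max\Big\{1,\frac{\Psi(32\kappa^2)}{864}\Big\}\le\nu_\kappa(\mathcal B)\le C\big(1+\Psi(\kappa^2)\big).$$
*The upper bound is attained by another VSKL ball with the same $q$ and at most $1+3\Psi(\kappa^2)$ kernels, each a fixed weighted sum of the original kernels.*

For $q>1$ we have $\Psi(32T)\ge32^{-q^*}\Psi(T)$, so the two sides agree up to a factor depending only on $q$. For example, suppose that all groups have size $d$. Then $\Psi(\kappa^2)$ equals $nd/\kappa^2$ while $\kappa\le\sqrt d$, and $n(d/\kappa^2)^{q^*}$ afterwards.

## 3. Lower Bounds on the Barrier Parameter

This section proves an inequality for general convex sets and then applies it to mixed norms.

### 3.1 Smoothing the Squared Distance

**Proposition 3.1** *Suppose that $\mathcal K\subset\mathbb R^d$ has a description with bounded domain and parameter $\nu$. For every $\mu>0$ there is a $C^3$ function $U$ on $\mathbb R^d$ such that, for all $x$ and $h$,*
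$$0\le U(x)-\operatorname{dist}^2(x,\mathcal K)\le2\mu\nu,\qquad|D^3U(x)[h]|\le\frac{2|h|^3}{\sqrt\mu}.$$

**Proof** Put $\ell(x,u)=|x-Pu|^2$ and
$$V_\mu(x)=\min_{u\in\mathcal G}\{\ell(x,u)+\mu F(u)\}.$$
The minimizer $u_\mu$ exists and is unique, and Lemma 2.1 applies. We take $U=2V_\mu-V_{2\mu}$.

Use $u_\mu$ as a trial point for $V_{2\mu}$, and $u_{2\mu}$ as a trial point for $V_\mu$. In both cases the values of $F$ cancel, leaving
$$\ell(x,u_\mu)\le U(x)\le\ell(x,u_{2\mu}).$$
The left side is at least $\operatorname{dist}^2(x,\mathcal K)$. For any $u'\in\mathcal G$, convexity of $\ell$, stationarity of $u_{2\mu}$ and (F2) give
$$\ell(x,u_{2\mu})-\ell(x,u')\le2\mu\,DF(u_{2\mu})[u'-u_{2\mu}]\le2\mu\nu .$$
Taking the infimum of $\ell(x,u')$ proves the first claim.

Let $\dot u$ and $a$ be the derivatives of $u_\mu$ and $Pu_\mu$ along $h$. Differentiate the stationarity condition and pair it with $\dot u$. This gives
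$$\mu\,D^2F[\dot u]=2\langle a,h-a\rangle\le|h|^2/2 .$$
Since $\ell$ is quadratic, Lemma 2.1 and (1) yield
$$|D^3V_\mu[h]|=\mu\,|D^3F[\dot u]|\le2\mu\Big(\frac{|h|^2}{2\mu}\Big)^{3/2}=\frac{|h|^3}{\sqrt{2\mu}} .$$
Therefore $|D^3U[h]|\le(\sqrt2+\frac12)|h|^3/\sqrt\mu$, which proves the second claim. ■

### 3.2 A Central Limit Inequality

**Theorem 3.2** *Let $\mathcal K\subseteq\mathbb R^d$ be a closed convex set that has a description. Let $X=\sum_i\xi_i$ and $X'=\sum_i\xi'_i$ each be a finite sum of independent centered random vectors with finite third moments. Assume that $X$ and $X'$ have the same covariance, and put*
$$\beta=\sum_i\mathbb E|\xi_i|^3+\sum_i\mathbb E|\xi'_i|^3 .$$
*Then*
$$\big|\mathbb E\operatorname{dist}^2(X,\mathcal K)-\mathbb E\operatorname{dist}^2(X',\mathcal K)\big|\le3\,\nu(\mathcal K)^{1/3}\beta^{2/3}.\tag{2}$$

**Proof** We may assume $\beta>0$. Take a description with parameter $\nu$, and intersect its domain with a Euclidean ball of large radius $R$. By (F1) and (F3), this describes a set $\mathcal K_R$ with bounded domain and parameter at most $\nu+1\le2\nu$. Let $U$ be the function given by Proposition 3.1 for $\mathcal K_R$.

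Let $G_i$ be centered Gaussian vectors with the covariances of the $\xi_i$, independent of each other and of everything else. Since $\mathbb E|G_i|^4\le3(\mathbb E|G_i|^2)^2$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E|G_i|^3\le\sqrt3\,(\mathbb E|\xi_i|^2)^{3/2}\le2\,\mathbb E|\xi_i|^3 .$$

Replace the $\xi_i$ by the $G_i$ one at a time. At each replacement, expand $U$ to second order around the sum of the other terms. The Taylor polynomials for $\xi_i$ and $G_i$ have equal expectations, and the remainder for an increment $h$ is at most $|h|^3/(3\sqrt\mu)$. Thus, with $G=\sum_iG_i$,
$$|\mathbb EU(X)-\mathbb EU(G)|\le\mu^{-1/2}\sum_i\mathbb E|\xi_i|^3 .$$

The same argument applies to $X'$ and ends at the same Gaussian law. Hence the left side of (2), with $\mathcal K_R$ in place of $\mathcal K$, is at most $4\mu\nu+\beta/\sqrt\mu$. The choice $\sqrt\mu=\frac12(\beta/\nu)^{1/3}$ makes this equal to $3\nu^{1/3}\beta^{2/3}$.

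As $R\to\infty$, the distances to $\mathcal K_R$ decrease to the distances to $\mathcal K$. Apply dominated convergence, and then take the infimum over descriptions. ■

If the two expectations in (2) differ by at least $\Delta$, we therefore have
$$\nu(\mathcal K)\ge\frac{\Delta^3}{27\beta^2}.\tag{3}$$

### 3.3 The $l_p$ Ball

**Proposition 3.3** *Let $1\le p\le\infty$ and $\theta=|1/2-1/p|$. For even $n$,*
$$\nu(B_p^n)\ge n\theta^3/10368 .$$
*Consequently $\nu(B_p^n)=\Omega(1+n\theta^3)$ for every $n$.*

**Proof** Let $Y$ be a vector of $n$ independent uniform signs. Pair the coordinates, and let $Z$ have independent pairs, each uniform on the four points $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. Both vectors have identity covariance. The summands are the coordinates of $Y$ and the pairs of $Z$, so $\beta=(1+\sqrt2)n$ and $\beta^2\le6n^2$.

For every $r\in[1,\infty]$, the norms
$$\|Y\|_r=n^{1/r},\qquad\|Z\|_r=2^{1/2-1/r}n^{1/r}$$
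are deterministic. Set $(X,X')=(Y,Z)$ if $p\ge2$, and $(X,X')=(Z,Y)$ otherwise. In both cases
$$|X|=|X'|=\sqrt n,\qquad\|X\|_p\|X'\|_{p^*}=2^{-\theta}n .$$

Let $\mathcal K$ be the $l_p$ ball of radius $\|X\|_p/2$. It contains $X/2$, so $\operatorname{dist}^2(X,\mathcal K)\le n/4$. For $z\in\mathcal K$, Hölder's inequality and $2^{-\theta}\le1-\theta/2$ give
$$|X'-z|\ge\frac{\langle X'-z,X'\rangle}{\sqrt n}\ge\sqrt n\Big(1-\frac{2^{-\theta}}2\Big)\ge\sqrt n\Big(\frac12+\frac\theta4\Big).$$
Thus (3) applies with $\Delta=n\theta/4$, which gives the stated bound. For odd $n\ge3$, take a coordinate section. Finally, $\nu\ge1$ always holds. ■

### 3.4 Approximations of the VSKL Ball

**Proof of the lower bound in Theorem 2.4** Let $\mathcal B\subseteq\mathcal K\subseteq\kappa\mathcal B$, and put $T=32\kappa^2$ and $\Psi=\Psi(T)$. We may assume $\Psi>0$. By taking a linear section, we may also assume that every feature space is one-dimensional and that every $\psi_j$ is positive. We write $x_j\in\mathbb R^{n_j}$ for the part of a vector $x$ in group $j$.

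We construct two random vectors, with all summands independent.

- In group $j$, the vector $X$ has $m_j=\lceil\psi_j\rceil$ summands. Each is a uniformly chosen coordinate vector of the group, multiplied by $\sqrt{\psi_j/m_j}$ and by a uniform sign.
- In a large group, $X'$ has one summand for each coordinate, with value $\pm T^{-1/2}$ in that coordinate.
- In a small group, $X'$ has a single summand. With probability $\psi_j$ it is a uniform sign vector divided by $\sqrt{n_j}$, and otherwise it is zero.

Both covariances are block diagonal, with blocks $(\psi_j/n_j)I$. Hence $\mathbb E|X|^2=\mathbb E|X'|^2=\Psi$. Every summand has length at most one, so $\beta\le2\Psi$.

Next we rescale the groups. Put $c_j=\psi_j^{1/s-1}$ for a large group. For a small group put
$$c_j=\psi_j^{1/s-1/2}=\sqrt{T/n_j},$$
where the equality uses $1/2-1/s=1/(2q^*)$. Consider the mutually dual norms
$$N(x)=\big\|(c_j\|x_j\|_1)_j\big\|_s,\qquad N^*(x)=\big\|(\|x_j\|_\infty/c_j)_j\big\|_{s^*}.$$

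We always have $\|X_j\|_1\le\sqrt{\psi_jm_j}$. Here $m_j\le2\psi_j$ in a large group and $m_j=1$ in a small one. In both cases $c_j\|X_j\|_1\le\sqrt2\,\psi_j^{1/s}$, and so
$$N(X)\le r:=\sqrt2\,\Psi^{1/s}.$$
For either kind of group, substitution gives $\mathbb E(\|X'_j\|_\infty/c_j)^{s^*}=\psi_jT^{-s^*/2}$. By Jensen's inequality,
$$\mathbb EN^*(X')\le T^{-1/2}\Psi^{1/s^*}.$$

A diagonal linear image $\mathcal K'$ of $\mathcal K$ satisfies $\{N\le r\}\subseteq\mathcal K'\subseteq\{N\le\kappa r\}$. Thus $\operatorname{dist}(X,\mathcal K')=0$. On the other hand, $|X'-z|^2\ge|X'|^2-2\kappa rN^*(X')$ for every $z\in\mathcal K'$. Therefore
$$\mathbb E\operatorname{dist}^2(X',\mathcal K')\ge\Psi-2\sqrt2\,\kappa T^{-1/2}\Psi=\Psi/2 .$$
By Lemma 2.2(a) and (3), $\nu(\mathcal K)\ge\nu(\mathcal K')\ge\Psi/864$. ■

### 3.5 The Exact VSKL Ball

**Proof of the lower bound in Theorem 2.3** Again take a section with one-dimensional feature spaces. Keeping only the first coordinate of each group gives $B_s^n$. Since $1/2-1/s=(1-1/q)/2$, Proposition 3.3 shows that
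$$\nu(\mathcal B)=\Omega\big(1+n(1-1/q)^3\big).$$

It remains to prove $\nu(\mathcal B)=\Omega(d)$ when $d=n_{\rm tot}-n\ge1$. Write $w_j=(w_{j1},h_j)$. Intersect $n^{1/s}\mathcal B$ with the hyperplane $\sum_jw_{j1}=n-1$. This hyperplane contains the interior point with all $w_{j1}=1-1/n$ and $h=0$. We claim that the section projects onto $B_1^d$ in the $h$ coordinates.

In the section, Hölder's inequality gives $\sum_j\|w_j\|_1\le n$, and hence $\|h\|_1\le1$. Conversely, let $\|h\|_1\le1$. Choose $t_j\ge\|h_j\|_1$ with $\sum_jt_j=1$, and set $w_{j1}=1-t_j$. Then $\|w_j\|_1\le1$ for all $j$, so $w$ lies in the section. This proves the claim.

By Lemma 2.2(a), $\nu(\mathcal B)\ge\nu(B_1^d)$. The bound of Section 3.4, applied with one group of size $d$, $q=\infty$ and $\kappa=1$, gives $\nu(B_1^d)\ge d/(32\cdot864)$. ■

## 4. Matching Constructions

This section proves the upper bounds. The main task is to attain the cubic dependence on $1-1/q$.

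### 4.1 A Barrier for Exponents Near Two

Write $s=2+\eta$. The idea is that, for small $\eta$, the function $|z|^s$ fails to be self-concordant only when $|z|$ is of order $\eta$ or less. On that region it is within $O(\eta^3)$ of a quadratic. We repair it there, and a single scalar variable adjusts the scale of all $n$ repairs.

On any Euclidean space, define
$$W(y)=(1+|y|^4)^{\eta/4},\qquad\varphi(y)=|y|^2W(y),\qquad b(y)=\frac{\varphi(y)}{1+|y|^4}.$$
These functions are smooth, and $W\ge1$. Write $\|D^if\|=\sup_{|h|=1}|D^if[h]|$.

**Lemma 4.1** *There are absolute constants $\eta_0\in(0,1]$ and $C_0\ge1$ such that the following hold for $0<\eta\le\eta_0$, in every dimension.*

*(a) $|y|^s\le\varphi(y)\le|y|^s+2$ and $\langle y,\nabla\varphi\rangle=s\varphi-\eta b$.*

*(b) $D^2\varphi[h]\ge W|h|^2$ and $|D^3\varphi[h]|\le C_0\eta W|h|^3$.*

*(c) $\|D^ib(y)\|\le C_0(1+|y|)^{-i}$ for $i=1,2$.*

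**Proof** The estimates are derived in Appendix A. ■

**Proposition 4.2** *Let $z_1,\dots,z_n$ range over Euclidean spaces of arbitrary finite dimensions, and let $s=2q\in[2,\infty]$. The set $\mathcal Z=\{z:\|(|z_j|)_j\|_s<1\}$ carries a barrier with parameter $O(1+n(1-1/q)^3)$.*

**Proof** If $\eta=0$, the set is a Euclidean ball. If $\eta>\eta_0$, including $s=\infty$, then $1-1/q\ge\eta_0/3$. In that case the constraints $|z_j|<t_j$ and $\|t\|_s<1$ give a bounded description with parameter $O(n)$, by (F1) and (F3), and Lemma 2.2(b) applies.

Now let $0<\eta\le\eta_0$, so that $\eta\le3(1-1/q)$. Put $M=2C_0(1+n\eta^3)$. For $g>0$ write $y_j=g^{1/s}z_j$, and define
$$\Lambda(z,g)=M\log g+\eta^2\Big(\sum_j\varphi(y_j)-g\Big),\qquad F(z)=\max_{g>0}\Lambda(z,g).\tag{4}$$
We show that an absolute multiple of $F$ is a barrier with parameter $O(M)$.

*Derivatives in $z$.* Fix a direction $h$. A subscript $z$ will denote differentiation along $h$. Put $\tilde h_j=g^{1/s}h_j$ and $A=\sqrt{\Lambda_{zz}}$. By Lemma 4.1(b) and $W\ge1$,
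$$A^2\ge\eta^2\sum_jW(y_j)|\tilde h_j|^2\ge\eta^2|\tilde h|^2,\qquad|\Lambda_{zzz}|\le C_0\eta^3\sum_jW(y_j)|\tilde h_j|^3\le C_0A^3.\tag{5}$$

*Derivatives involving $g$.* Let $R(z,g)=(\eta^3/s)\sum_jb(y_j)$. The operator $g\,\partial_g$ acts on a function of $y_j$ as $s^{-1}\langle y_j,\nabla\rangle$. Hence Lemma 4.1(a) gives the identity
$$g\Lambda_g=\Lambda-M\log g+M-R.\tag{6}$$

By Lemma 4.1(c), the quantities $\langle y,\nabla b\rangle$, $D^2b[y]$, $\nabla b$, $(\nabla^2b)y$ and $\nabla^2b$ are all bounded in norm by $C_0$. Using $s\ge2$ and $\sum_j|\tilde h_j|\le\sqrt n\,A/\eta$, we obtain
$$\begin{aligned}
|gR_g|,\ |g^2R_{gg}|&\le C_0n\eta^3\le M/2,\\
|R_z|,\ |gR_{gz}|&\le C_0\eta^2\sqrt n\,A\le C_0\sqrt M\,A,\\
|R_{zz}|&\le C_0A^2 .
\end{aligned}\tag{7}$$

Differentiating (6) yields
$$\begin{aligned}
g^2\Lambda_{gg}&=-M-gR_g,& g\Lambda_{gz}&=\Lambda_z-R_z,\\
g\Lambda_{gzz}&=\Lambda_{zz}-R_{zz},& g^2\Lambda_{ggz}&=-gR_{gz},\\
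g^3\Lambda_{ggg}&=2M+gR_g-g^2R_{gg}.
\end{aligned}\tag{8}$$
In particular, $M/2\le-g^2\Lambda_{gg}\le3M/2$, so $\Lambda$ is strictly concave in $g$.

*Behavior at the boundary.* For $z\in\mathcal Z$, put $\delta=1-\sum_j|z_j|^s>0$. By Lemma 4.1(a),
$$0\le\Lambda(z,g)-(M\log g-\eta^2\delta g)\le2n\eta^2 .$$
Thus the maximum in (4) is attained at a unique point $g(z)$. Moreover,
$$F(z)\ge M\log\frac{M}{\eta^2\delta}-M,$$
which tends to infinity as $\delta\to0$.

*The barrier inequalities.* Evaluate everything at $g=g(z)$. Let $\dot g=Dg[h]$ and $B=\sqrt M\,|\dot g|/g$. Lemma 2.1 gives
$$D^2F[h]=A^2-\Lambda_{gg}\dot g^2\ge A^2+B^2/2,$$
so $F$ is convex. The same lemma gives
$$D^3F[h]=\Lambda_{zzz}+3\Lambda_{gzz}\dot g+3\Lambda_{ggz}\dot g^2+\Lambda_{ggg}\dot g^3 .$$
By (5), (7) and (8),
$$|D^3F[h]|\le C_0A^3+\frac{3(1+C_0)A^2B+3C_0AB^2+3B^3}{\sqrt M}\le C_1(D^2F[h])^{3/2}$$
for an absolute constant $C_1\ge2$.

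Finally, differentiating $\Lambda_g=0$ gives $\Lambda_{gz}=-\Lambda_{gg}\dot g$. With (7) and (8), this implies
$$|DF[h]|=|\Lambda_z|=|R_z-g\Lambda_{gg}\dot g|\le\sqrt M\big(C_0A+\tfrac32B\big).$$
Hence $(DF[h])^2\le O(M)\,D^2F[h]$. The function $(C_1^2/4)F$ therefore satisfies (1) with parameter $O(M)$. ■

### 4.2 Arbitrary Groupings

**Proof of the upper bound in Theorem 2.3** For a group with one kernel, put $z_j=w_{j1}$. For every other group, introduce scalars $t_{jk}>|w_{jk}|$ and put $z_j=\sum_kt_{jk}$. Require $z\in\mathcal Z$. These constraints define a bounded open convex set that projects onto the interior of $\mathcal B$.

The number of added Lorentz constraints is $\sum_{j:n_j\ge2}n_j\le2(n_{\rm tot}-n)$. By Proposition 4.2, (F1) and (F3), the total parameter is at most
$$4(n_{\rm tot}-n)+O\big(1+n(1-1/q)^3\big).$$
Lemma 2.2(b) removes the auxiliary variables. ■

### 4.3 Merging Kernels

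**Proof of the upper bound in Theorem 2.4** Put $T=\kappa^2$ and $v_j=\sum_k|w_{jk}|$.

Split each large group into $\lceil n_j/\lfloor T\rfloor\rceil\le3\psi_j$ blocks $I$, each with at most $T$ kernels. Define
$$a_j=\sum_I\Big(\sum_{k\in I}|w_{jk}|^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives $a_j\le v_j\le\kappa a_j$.

Pack the small groups into bins $J$ with $\sum_{j\in J}\psi_j\le1$, and merge two bins whenever this is possible. At most one bin then has load at most $1/2$. So there are at most $1+2\sum_{j\text{ small}}\psi_j$ bins. Define
$$a_J^2=\sum_{j\in J}\frac{n_j}{T}\sum_k|w_{jk}|^2 .$$
Each bin satisfies $\|(n_j/T)_{j\in J}\|_{q^*}\le1$, also when $q=1$. Hölder's inequality, followed by the Cauchy–Schwarz inequality, gives
$$a_J^2\le\|(v_j)_{j\in J}\|_s^2\le\sum_{j\in J}v_j^2\le T\,a_J^2 .$$

Let $a$ list all the $a_j$ and $a_J$. We have shown that $\|a\|_s\le\|w\|\le\kappa\|a\|_s$. Hence $\mathcal K=\{w:\|a\|_s\le1\}$ lies between $\mathcal B$ and $\kappa\mathcal B$.

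The set $\mathcal K$ is itself a VSKL ball. A block $I$ corresponds to the kernel $\sum_{k\in I}K_{jk}$. A bin $J$ is a group with the single kernel $\sum_{j\in J}(T/n_j)\sum_kK_{jk}$. There are at most $1+3\Psi(T)$ kernels in all, so Theorem 2.3 gives $\nu(\mathcal K)=O(1+\Psi(T))$. ■

## 5. Consequences for Conic Formulations

This section translates the results into the language of conic programming. We use two further facts from Nesterov and Nemirovski (1994, Proposition 5.1.4 and Theorem 2.4.4).

- **(F4)** If the interior of a convex body has a $\nu$-barrier, then the cone over the body has a logarithmically homogeneous barrier with parameter $O(\nu)$.
- **(F5)** If a proper cone has a logarithmically homogeneous $\nu$-barrier, then so does its dual cone.

**Corollary 5.1** *For all $n\ge1$ and $1\le p\le\infty$, the infimum of the parameters of barriers on the interior of $B_p^n$ is*
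$$\Theta\big(1+n|1/2-1/p|^3\big).$$
*The same holds for the cone $\{(x,t):\|x\|_p\le t\}$, with or without the requirement of logarithmic homogeneity.*

**Proof** Proposition 3.3 gives the lower bounds, since the ball is a section of the cone. For $p\ge2$, the upper bounds follow from Proposition 4.2 and (F4). For $p<2$, apply (F5) to the $p^*$-norm cone and take the section $t=1$. The quantity $|1/2-1/p|$ is unchanged by conjugation. ■

In particular, Theorem 3.2 is sharp up to its constant. For the test vectors of Proposition 3.3, both sides of (2) have order $n\theta$ throughout the range $n^{-1/3}\le\theta\le1/2$.

A *lift* of a set over a cone expresses the set as an affine image of an affine section of that cone. The *semidefinite extension complexity* of a set is the least matrix order of a lift over a positive semidefinite cone. We count a linear inequality as a one-dimensional Lorentz cone.

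**Corollary 5.2** *(a) For rational $p\ge1$ with $p\ne2$, the semidefinite extension complexity of $B_p^n$ is $\Theta_p(n)$. The least number of Lorentz cones, of arbitrary dimensions, in a lift of $B_p^n$ is also $\Theta_p(n)$.*

*(b) Let $q>1$ be rational or infinite. The least number of Lorentz cones, of arbitrary dimensions, in a lift of a closed set between $\mathcal B$ and $\kappa\mathcal B$ is $\Theta_q(1+\Psi(\kappa^2))$.*

**Proof** Consider a lift over $r$ Lorentz cones or over the $k\times k$ semidefinite cone. Pass to the smallest face containing the affine section, so that the section meets the relative interior of that face. A proper face of a Lorentz cone is a ray or the origin, and a face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order. By (F1) and (F3), we obtain a description with parameter at most $2r$ or $k$, respectively. The lower bounds now follow from Proposition 3.3 and Theorem 2.4.

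For rational $p$, the ball $B_p^n$ has a lift with $O_p(n)$ Lorentz cones of dimension at most three (Ben-Tal and Nemirovski, 2001, Section 3.3). The same is clear for $p=\infty$. Each such cone is representable by a semidefinite block of order at most two, which completes (a). For (b), apply this lift to the outer norm of the merged ball in Section 4.3, and use one further cone for each merged kernel. ■

We return to the inner problem of Aflalo et al. (2011, Section 3.3). Let $Q_j$ be the label-weighted Gram matrix of the current kernel combination in group $j$. Eliminating the group weights by their Proposition 3.3 leaves the maximization of $\mathbf 1^\top\alpha-t^2/2$ over the SVM constraints, subject to
$$z_j=Q_j^{1/2}\alpha,\qquad\|(|z_j|)_j\|_{s^*}\le t .$$
By Propositions 3.3 and 4.2, together with (F4) and (F5), the last constraint has optimal barrier parameter $\Theta(1+n(1-1/q)^3)$. So for $q=\infty$, their $n$ conic constraints are optimal up to a constant factor among all formulations of this constraint in the variables $(z,t)$. For each fixed $q>1$, every description of it has parameter of order at least $n$. A bounded parameter is possible exactly when $1-1/q=O(n^{-1/3})$.

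## 6. Conclusions

We have determined the least barrier parameter of the VSKL regularizer up to absolute constants. Each kernel beyond the first in a group costs a constant, and each group costs order $(1-1/q)^3$. When approximation is allowed, no convex reformulation improves on summing kernels in advance, apart from constant factors in the parameter and the approximation ratio. The same arguments settle the order of the optimal barrier parameter of every $p$-norm cone.

The lower bounds apply to descriptions of the regularizer itself. They do not exclude formulations tailored to one data set, and they do not bound the number of Newton steps actually taken. The constants have not been optimized, and we make no claim about the practical speed of the barrier (4). Theorem 3.2 uses no special property of mixed norms, so it can be applied to other convex sets whose barrier parameter is unknown.

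## Appendix A.

This appendix proves Lemma 4.1. Assume $0<\eta\le1$. The letter $C$ denotes absolute constants.

**Proof** (a) The bound $\varphi(y)\ge|y|^s$ is immediate. If $|y|\le1$, then $\varphi(y)\le2$. If $|y|\ge1$, then
$$\varphi(y)=|y|^s(1+|y|^{-4})^{\eta/4}\le|y|^s+|y|^{s-4}\le|y|^s+1 .$$
Differentiation gives
$$\langle y,\nabla\varphi\rangle=\Big(2+\frac{\eta|y|^4}{1+|y|^4}\Big)\varphi=s\varphi-\eta b .$$

(b) Put $\rho=1+|y|^4$. Along a unit direction, its first three derivatives are bounded by $4|y|^3$, $12|y|^2$ and $24|y|$, in any dimension. Since $\rho\ge(1+|y|)^4/8$, we have $\|D^i\rho\|\le C\rho\,(1+|y|)^{-i}$ for $i=1,2,3$.

For $|a|\le1$, every term in the chain rule expansion of $D^i(\rho^a)$ contains the factor $a$. Therefore
$$\|D^i(\rho^a)\|\le C|a|\,\rho^a(1+|y|)^{-i},\qquad i=1,2,3.\tag{9}$$

The $i$th derivative of $|y|^2$ is bounded by $2(1+|y|)^{2-i}$ for $i=0,1,2$, and its third derivative vanishes. Apply the product rule to $\varphi=|y|^2\rho^{\eta/4}$, using (9) with $a=\eta/4$. This gives
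$$\big|D^2\varphi[h]-2W|h|^2\big|\le C\eta W|h|^2,\qquad|D^3\varphi[h]|\le C\eta W|h|^3 .$$
Choose $\eta_0\le1$ so that $C\eta_0\le1$.

(c) Apply the product rule to $b=|y|^2\rho^{\eta/4-1}$, using (9) with $a=\eta/4-1$. Since $\rho^{\eta/4-1}\le\rho^{-1/2}\le C(1+|y|)^{-2}$, we obtain $\|D^ib\|\le C(1+|y|)^{-i}$ for $i=1,2$. Take $C_0\ge1$ to be at least the constants in (b) and (c). ■
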